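# Global Convergence of the E-MS Algorithm for Model Classes Closed under Mixing

Claude

*Autonomous unpublished manuscript*

The convergence and consistency theorems of Jiang, Nguyen and Rao (2015) for the E-MS algorithm assume that the class of models is finite, and that the algorithm has no fixed point other than the minimizer of the observed-data criterion. We replace the latter assumption by closure of the class under mixing, for likelihood-based criteria, independent and identically distributed records, and an ignorable or known missing data mechanism. For countable classes of finite-dimensional models with densities bounded above and below, an information condition and a large enough penalty yield a finite-sample oracle inequality that holds from every starting point. The fraction of missing information may be arbitrarily close to one. For a finite class of regular parametric models containing the truth, with complete records occurring with probability bounded below, we show that adding the convex hull as one extra, suitably penalized candidate suffices. With probability tending to one, every E-MS sequence then converges to the global minimizer and selects the optimal model. For finite classes of compact models with positive cell probabilities, convexity of the union of the models is necessary and sufficient for consistent estimation from every start under every mechanism with such complete records, noisy surrogates being allowed.

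*Key Words.* consistency, convexity, global convergence, missing data, model selection, oracle inequality

## 1 Introduction

Jiang, Nguyen and Rao (2015), hereafter JNR, studied model selection with incomplete data by letting the model change along with its parameters during the E-M iterations (Dempster *et al.* 1977). They called the procedure E-MS. A related algorithm for Bayesian networks is due to Friedman (1997).

Theorem 1 of JNR states that E-MS with a generalized information criterion (GIC) converges globally, and their Theorem 2 states that the limiting model is consistent. Both results require a finite class of models. They also require that every fixed point of the algorithm minimize the observed-data GIC (assumption A4), and that the minimizer be unique (assumption A5). Assumption A4 is close to the conclusion itself, and it can fail in very simple problems.

**Example 1.** A coin has success probability 3/4, and each toss is lost with probability 0.8. The candidate models are $\{1/4\}$ and $\{3/4\}$, with equal penalties. Start from 1/4. In a large sample, the imputed frequency of successes is about $0.2(3/4)+0.8(1/4)=0.35$, so the algorithm selects 1/4 forever.

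Now add the interval $[1/4,3/4]$ as a third model, with penalty $n/\log n$. The iterates move through approximately $0.35, 0.43,\ldots$ towards 3/4, until the cheaper model $\{3/4\}$ takes over. The added model is not the final choice, but it gives the algorithm a route to the right one.

The closest subsequent work is that of Xu *et al.* (2021), who pointed out that A4 and A5 are hard to verify. They dropped both assumptions and proved, for a finite class, that all limit points are fixed points, in the spirit of Wu (1983). By Example 1, this does not imply consistency. The statistical guarantees for E-M of Balakrishnan *et al.* (2017), and the sparse versions of Wang *et al.* (2014) and Yi and Caramanis (2015), require a starting point near the truth. Chérief-Abdellatif and Näf (2026) and Zou *et al.* (2026) obtained nonparametric rates when data are missing at random (MAR), for posterior distributions and sieve maximum likelihood, respectively. The latter authors list model selection under MAR as an open problem.

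## 2 Summary of the main contributions

We show that the behavior in Example 1 is general.

Theorem 1 concerns the unmodified algorithm on a countable class of bounded models that is closed under mixing. It bounds the error and the size of every iterate, in finite samples and from every start. No assumption is made on the fixed points, and the truth need not be a candidate.

Theorems 2 and 3 obtain the conclusions of JNR's two theorems, with probability tending to one, and they prove A4 and A5 instead of assuming them. Theorem 2 allows infinitely many bounded regular models. Theorem 3 allows any finite class of regular models, bounded or not, once its convex hull is added and complete records have probability bounded below.

Theorem 4 shows that some convexity is necessary for a guarantee covering all mechanisms. Proposition 1 shows that the dependence on the missing information in the penalty, the mixing cost and the convergence rate of Theorem 1 has the correct order.

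Several ingredients come from earlier work. The key step for Theorem 1 is an approximate version of the four-point property that Csiszár and Tusnády (1984) proved for a single convex model. Model weights are used as in Barron *et al.* (1999). A squared condition number, like the one in our bound, occurs in the theory of iterative hard thresholding (Jain *et al.* 2014; Liu and Barber 2018). The proof of Theorem 3 uses the gradient condition for mixture likelihoods (Lindsay 1983) and a device for convex classes of van de Geer (2000).

## 3 The algorithm

Let $(Y_i,O_i)$, $1\le i\le n$, be independent copies of $(Y,O)$, with values in standard Borel spaces. The complete record $Y$ has density $f_*$ with respect to a probability measure $\mu$. Only $O$ is observed. The conditional law of $O$ given $Y$ is called the *mechanism*.

Let $\bar\mu$ be the law of $O$, and $\mu_o$ the law of $Y$ given $O=o$, when $Y\sim\mu$. For a function $u$ and a positive function $f$, write
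$$\bar u(o)=\int u\,d\mu_o,\qquad \mathrm E_f(u|o)=\overline{fu}(o)/\bar f(o).$$
Then $O$ has density $\bar f_*$ with respect to $\bar\mu$. Under MAR, $\mu_o$ is just the law $\mu$ conditioned on the observed coordinates, so the mechanism need not be known. Mechanisms involving known measurement noise are also allowed.

The norms $\|u\|$ and $\|\bar u\|$ are those of $L^2(\mu)$ and $L^2(\bar\mu)$, and $\|u\|_1=\int|u|\,d\mu$. A mechanism is *positive* if, for some $\pi>0$ and every $y$, the record is completely observed with probability at least $\pi$ given $Y=y$. In that case
$$\int|\bar u|^k d\bar\mu\ \ge\ \pi\int|u|^k d\mu,\qquad k=1,2. \tag{1}$$

A model $M\in\mathcal M$ is a set of positive functions and has a penalty $p(M)\ge0$. A *candidate* is a pair $(M,f)$ with $f\in M$. Define
$$L(f)=-\sum_{i=1}^n\log\bar f(O_i)+n\int(f-1)\,d\mu,$$
$$Q(g|f)=-\sum_{i=1}^n\mathrm E_f(\log g|O_i)+n\int(g-1)\,d\mu .$$
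The integral terms vanish for probability densities; they are included so that unnormalized models may be used. The observed-data GIC is $G(M,f)=L(f)+p(M)$.

An *E-MS sequence* starts from any candidate and takes $(M_{t+1},f_{t+1})$ to be any minimizer of $Q(g|f_t)+p(N)$ over the candidates $(N,g)$. A candidate is a *fixed point* if the constant sequence at that candidate is an E-MS sequence.

Let $D(f,g)\ge0$ be the sum over $i$ of the Kullback–Leibler divergences $\mathrm{KL}\{f/\bar f(O_i),\,g/\bar g(O_i)\}$ between densities with respect to $\mu_{O_i}$. The usual E-M identity is
$$Q(g|f)-Q(f|f)=L(g)-L(f)+D(f,g).$$
Thus $G_t=G(M_t,f_t)$ satisfies, for every candidate $(N,g)$,
$$G_{t+1}\le L(f_t)+Q(g|f_t)-Q(f_t|f_t)+p(N)=G(N,g)+D(f_t,g). \tag{2}$$
In particular, $G_t$ is nonincreasing. The identity also shows that every minimizer of $G$ is a fixed point.

## 4 Convergence and consistency

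All proofs are in the Appendix.

### 4.1 A finite-sample bound

Let $\mathcal M$ be countable, and fix a nonrandom reference candidate $(M^\circ,h)$. The algorithm does not use this candidate, so it may be chosen to make the bound below small. We use the following conditions.

*B1.* The function $f_*$ and all members of all models take values in $[1/B,B]$.

*B2.* There is $\kappa\ge1$ such that $\|f-h\|^2\le\kappa\|\bar f-\bar h\|^2$ for every candidate $(M,f)$.

*B3.* There are weights $w(M)\ge1$ with $\sum_M e^{-w(M)}\le1$, such that $M$ lies in a linear space of dimension at most $w(M)$.

*B4.* There is $\Delta\ge0$ such that, for every candidate $(M,f)$ and $0<\alpha<1$, the function $(1-\alpha)f+\alpha h$ belongs to a model with penalty at most $p(M)+\Delta$.

In B2, the number $1-1/\kappa$ plays the role of the largest fraction of missing information. By (1), a positive mechanism gives $\kappa=1/\pi$.

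B4 is what we mean by closure under mixing. It holds with $\Delta=p(M^\circ)$ if any two models are contained in a convex model whose penalty is at most the sum of theirs. It also holds if a convex full model contains all the others, with $\Delta$ equal to its penalty. In the second case, the other models need not be convex.

**Theorem 1.** There is a constant $C$, depending only on $B$, with the following property. Suppose that B1–B4 hold and $p(M)\ge C\kappa w(M)$ for all $M$. For each $x\ge1$, with probability at least $1-e^{-x}$, every E-MS sequence satisfies, for all $t\ge1$,
$$\|f_t-f_*\|^2+\frac{p(M_t)}n\le C\left\{e^{-t/(C\kappa)}+\kappa\|h-f_*\|^2+\frac{p(M^\circ)+\kappa^2\Delta+\kappa x}{n}\right\}. \tag{3}$$

**Note.** One event serves for all starting points, including those that depend on the data, and for all ways of breaking ties. The class, the mechanism and the truth may vary with $n$. The first term in braces is at most $1/n$ after $C\kappa\log n$ iterations.

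### 4.2 The limit of the iterations

Now keep the class, the mechanism and $f_*$ fixed as $n\to\infty$. Let $p(M)=\lambda_n|M|$, where the size $|M|$ is a nonnegative integer. The BIC has $\lambda_n=(\log n)/2$. A model is *true* if it contains $f_*$. We assume that there is a unique true model of smallest size, $M_{\rm opt}$.

A finite class is called *regular* if it satisfies the following conditions.

*R1.* Each model is an identifiable family $\{f_\theta:\theta\in\Theta_M\}$ of positive probability densities. The set $\Theta_M$ is a point, or a compact convex Euclidean set with nonempty interior. The function $\log f_\theta(y)$ is twice continuously differentiable in $\theta$.

*R2.* A function $W(y)\ge1$ bounds $2|\log f_\theta(y)|$ and the norms of the first two derivatives of $\log f_\theta(y)$, for all candidates. For some $c_0>0$, with suprema taken over all candidates,
$$\int e^{c_0W}\sup f_\theta\,d\mu<\infty,\qquad \mathrm E J(O)<\infty,\quad\text{where } J(o)=\sup\mathrm E_{f_\theta}(e^{c_0W}|o).$$

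*R3.* In each true model, the observed-data Fisher information is nonsingular at the true parameter.

We say that E-MS is *globally consistent* if the following hold with probability tending to one (w.p.$\to1$):

(i) $G$ has a unique minimizer, and it is of the form $(M_{\rm opt},\hat f)$;

(ii) every E-MS sequence has $M_t=M_{\rm opt}$ from some index on, and its parameter then converges geometrically to that of $\hat f$.

Applying (ii) to constant sequences shows that JNR's A4 and A5 then hold w.p.$\to1$.

**Theorem 2.** Let $\mathcal M$ be countable, with every finite subclass regular. Suppose that B1–B4 hold for $(M^\circ,h)=(M_{\rm opt},f_*)$, with $w(M)\le K|M|$ and $\Delta\le K\lambda_n$, where $B,\kappa,K$ are fixed. If $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then E-MS is globally consistent. The index in (ii) is $O(\log n)$, uniformly over all sequences.

The next result needs neither boundedness nor closure of the original class. Let $H$ be its convex hull, that is, the set of all mixtures $\int f_\theta\,d\nu$, where $\nu$ is a probability measure on the disjoint union of the sets $\Theta_M$.

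**Theorem 3.** Let $\mathcal M$ be finite and regular, and let the mechanism be positive. Suppose that $\lambda_n\to\infty$ and $\lambda_n=o(n/\log n)$. Add $H$ to the class as a separate model, with $p(H)=n/\log n$. Then E-MS on the enlarged class is globally consistent, with $M_{\rm opt}$ the optimal model of the original class.

## 5 Examples

**Example 2 (Contingency tables).** Consider hierarchical log-linear models for a fixed table, with identifiable coefficients in compact boxes. Include the saturated model, consisting of all probability densities with values in $[1/B,B]$, with $B$ large enough that it contains the other models. It is convex, so B4 holds. By Theorem 2, E-MS with the BIC is globally consistent under every positive MAR mechanism, whenever $M_{\rm opt}$ exists and is unique. (Adding one to every size does not change the algorithm.) No condition on the local maxima of the smaller models is needed.

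**Example 3 (Regression with missing covariates).** JNR's Examples 2 and 3 are normal regressions whose covariates are, respectively, Markov chains of markers and conditionally Gaussian vectors. Take identifiable parametrizations on compact convex sets on which variances, covariance matrices and cell probabilities are nondegenerate.

Let $\mu$ be a product of uniform and standard normal laws. Then $W$ can be a multiple of $1+|y|^2$. Given $O$, the missing values follow a finite mixture of normal laws, with bounded covariances and means growing at most linearly in the observed values. Hence R2 holds for small $c_0$. Under a positive mechanism, the observed information is at least $\pi$ times the complete information, which gives R3. So Theorem 3 applies to both examples.

**Example 4 (A backcross with many markers).** Let $X\in\{-1,1\}^d$, $d\ge2$, consist of independent symmetric Markov chains with known recombination fraction $\vartheta\in(0,1/2]$. A trait $T\in\{-1,1\}$ satisfies $\mathrm E(T|X)=X'\beta$, where $\sum_j|\beta_j|\le1/2$. Taking $\mu$ to be the law at $\beta=0$ gives $f_\beta=1+TX'\beta$. A model restricts the support of $\beta$ to a set $I$, and has weight $(|I|+1)\log(2d)$.

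Suppose that each entry is observed independently with probability $q$, with indicators $\delta_0$ for the trait and $\delta_j$ for the markers. For $u=TX'\gamma$, the observable variable $U=q^{-2}\delta_0T\sum_j\delta_jX_j\gamma_j$ has conditional mean $u$ given $(X,T)$. The eigenvalues of $\mathrm{var}(X)$ are at least $\vartheta$, so under $\mu$,
$$\mathrm EU^2=q^{-1}\|u\|^2+q^{-2}(1-q)|\gamma|^2\le\|u\|^2/(q^2\vartheta).$$
Since $\|u\|^2=\mathrm E(\bar uU)$, the Cauchy–Schwarz inequality gives B2 with $\kappa=1/(q^2\vartheta)$, whatever the value of $d$.

Take $p=C\kappa w$, and suppose that $s\ge1$ coefficients are nonzero. Theorem 1 gives squared error $O_{\rm P}(\kappa^3s\log d/n)$ after $C\kappa\log n$ iterations. This allows $d\gg n$, when the sample typically has no complete record.

**Example 5 (Nonparametric estimation).** Let $\mu$ be uniform on $[0,1]^d$, with a positive MAR mechanism. Form partitions by repeatedly bisecting cells, cutting the coordinates in cyclic order. A model consists of the functions with values in $[1/B,B]$ that are constant on the cells of a partition.

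There are at most $4^{k-1}$ partitions with $k$ cells, so $w=3k$ satisfies B3. The common refinement of partitions with $k$ and $k^\circ$ cells has at most $k+k^\circ$ cells. Hence $p=C\kappa w$ satisfies B4 with $\Delta=p(M^\circ)$.

Suppose that $1/B\le f_*\le B$ and that $f_*$ is Hölder continuous with unknown exponent $s\le1$. Let $h$ be its cell averages on a regular grid with $k^\circ\asymp n^{d/(2s+d)}$ cells. For fixed $B$ and $\pi$, (3) gives
$$\|f_t-f_*\|^2=O_{\rm P}(n^{-2s/(2s+d)})$$
after $O(\log n)$ iterations from any start. This is the complete-data minimax rate. The depth of the partitions may be limited to $\log_2n$. Each MS-step is then an exact bottom-up pruning, as in Donoho (1997), and the procedure takes polynomial time.

## 6 The role of the mechanism

We first ask whether convexity can be avoided if a guarantee is wanted for all positive mechanisms.

**Theorem 4.** Let the sample space be finite and $\mu$ uniform. Let $\mathcal M$ be a finite class of compact sets of positive probability densities, with union $F$ and penalties $o(n)$.

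(a) If $F$ is convex, then for every $f_*\in F$ and every positive mechanism, $\limsup_t\|f_t-f_*\|\to0$ in probability, uniformly over E-MS sequences.

(b) If $F$ is not convex, there are $f_*\in F$, a positive mechanism, a starting point and $\delta>0$ such that, w.p.$\to1$, every E-MS sequence from that point satisfies $\|f_t-f_*\|\ge\delta$ and $G_t\ge\min G+\delta n$ for all $t$.

The mechanism in (b) is a validation design. A noisy surrogate with known law given $Y$ is always observed, and $Y$ is missing completely at random. We do not claim that deleting coordinates of $Y$ alone always produces a failure.

Next we examine the powers of $\kappa$ in Theorem 1. Let $Y=(j,\sigma)\in\{1,\ldots,m\}\times\{-1,1\}$, with $\mu$ uniform. Independently of its value, each record is observed entirely with probability $1/\kappa$ and is otherwise lost. Consider the models
$$M^0=\{1\},\qquad M^1=\{1+\sigma\theta_j:\max_j|\theta_j|\le1/2\},$$
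and put $\omega=p(M^1)-p(M^0)$. For $h=f_*\in M^1$, conditions B1–B4 hold with $B=2$ and weights $1$ and $m+1$. One may take $\Delta=0$ if $f_*=1$, and $\Delta=\omega$ otherwise.

**Proposition 1.** Fix $\kappa\ge4$, $m$ and $\omega>0$, and let $n\to\infty$.

(a) If $f_*=1$ and $\omega\le\kappa m/4$, there is a fixed point with $n\|f-f_*\|^2\ge\kappa m/2$, with probability at least $\mathrm P(\chi_m^2>m/2)-o(1)$.

(b) If $\omega\ge\kappa m/4$, there are $f_*\in M^1$, depending on $n$, with $n\|1-f_*\|^2=\kappa^2\omega/4$, for which $(M^0,1)$ is a fixed point with probability at least $\mathrm P(\chi^2_m<2m)-o(1)$.

(c) If $M^1$ is the only model, $m=1$, $f_*=1$ and the starting parameter is $1/2$, then the parameter at step $t$ tends in probability to $(1-1/\kappa)^t/2$.

Part (a), with $m$ large, shows that (3) fails for penalties $p=\lambda w$ with $\lambda\le\kappa/4$. Part (b) shows that the order $\kappa^2\Delta/n$ is attained. Part (c) shows that the exponent $t/\kappa$ has the right order.

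## 7 Discussion

The results separate two uses of a candidate model: it may be the final choice, or it may carry the iterations from one model to another. A convex model can be valuable in the second role even when it is too large for the first.

Our setting is narrower than JNR's abstract formulation in some respects. We treat the likelihood measure of lack of fit for independent, identically distributed records, and we do not treat the adaptive fence. As in JNR's theorems, both steps of the algorithm are exact. In Theorem 3, the minimization over $H$ is convex but may be infinite-dimensional, and we make no claim about its cost. The penalty in Theorem 1 requires upper bounds on $B$ and $\kappa$, whereas those in Theorems 2 and 3 involve no unknown constants.

## Appendix: Proofs

### A.1 Two lemmas

**Lemma 1.** Let $Z_1,\ldots,Z_n$ be independent with law $P$. Let $\mathcal U$ be a set of functions bounded by $B$ in absolute value, lying in a linear space of dimension at most $2w$, where $w\ge1$. Let $\phi(z,\cdot)$ be $K$-Lipschitz with $\phi(z,0)=0$. For $\eta>0$, put
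$$\zeta=\sup_{u\in\mathcal U}\Big[\Big|\sum_i\{\phi(Z_i,u(Z_i))-\mathrm E\phi(Z_i,u(Z_i))\}\Big|-\eta nPu^2\Big].$$
There is $C=C(B,K,\eta)$ such that $\mathrm P\{\zeta>C(w+x)\}\le e^{-x}$ for all $x>0$. The same holds with $\zeta$ replaced by any conditional expectation of $\zeta$.

*Proof.* Let $\epsilon_i$ be independent random signs. Expansion in an orthonormal basis of the linear span gives
$$\mathrm E\sup_{nPu^2\le s}\Big|\sum_i\epsilon_iu(Z_i)\Big|\le\sqrt{2sw}.$$
By symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12), the supremum $\xi_s$ of the absolute centered sum over $nPu^2\le s$ has mean at most $4K\sqrt{2sw}$. Talagrand's inequality (Bousquet 2002) gives, with probability at least $1-e^{-y}$,
$$\xi_s\le2\mathrm E\xi_s+K\sqrt{2sy}+C_0KBy\le C_1\{\sqrt{s(w+y)}+y\}.$$

Apply this with $s=2^j(w+x)$ and $y=x+j$, for all $j\ge1$. The total failure probability is at most $e^{-x}$. For each $u$, take the least $j\ge1$ with $nPu^2\le2^j(w+x)$. This gives
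$$\zeta\le(w+x)\sup_{j\ge1}\big[C_1\{\sqrt{2^j(1+j)}+1+j\}-\eta(2^{j-1}-1)\big],$$
and the supremum is finite.

The tail bound implies $\mathrm E\exp\{(\zeta/C-w)/2\}\le2$. By Jensen's inequality, this moment bound passes to conditional expectations. Markov's inequality then gives the last assertion, with a larger $C$. ∎

Until the end of Section A.2, the positive constants $c,C$ depend only on $B$. Define
$$S(f)=\sum_i\overline{(f-h)^2}(O_i),\qquad V(f)=D(h,f),\qquad z=x+n\|h-f_*\|^2 .$$

Put $u=f-h$. The conditional densities $f/\bar f$ and $h/\bar h$ lie in $[B^{-2},B^2]$. Both Kullback–Leibler divergences between them are therefore bounded above and below by constant multiples of their squared $L^2(\mu_o)$ distance. Their difference is $(u-h\bar u/\bar h)/\bar f$. It follows that
$$D(f,h)\le CV(f),\qquad V(f)\le CS(f),\qquad S(f)\le C\Big\{V(f)+\sum_i\bar u(O_i)^2\Big\}. \tag{4}$$

**Lemma 2.** Assume B1–B3. There is $A\ge1$, depending only on $B$, such that the following holds with probability at least $1-e^{-x}$. For all candidates, the quantity
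$$R(M,f)=L(f)-L(h)+A\{w(M)+z\}$$
is nonnegative and satisfies
$$S(f)\le A\kappa R,\qquad V(f)\le A\kappa R,\qquad n\|f-h\|^2\le A\{V(f)+R\}. \tag{5}$$
The assertion remains true if $A$ is increased.

*Proof.* We claim that, with the stated probability, every candidate satisfies
$$cn\|u\|^2-C(w+x)\le S(f)\le C(n\|u\|^2+w+x), \tag{6}$$
$$\sum_i\bar u(O_i)^2\le C(n\|\bar u\|^2+w+x), \tag{7}$$
$$L(f)-L(h)\ge cn\|\bar u\|^2-C(w+z), \tag{8}$$
where $w=w(M)$ and $u=f-h$. For each model, apply Lemma 1 three times, with $x+w+\log3$ in place of $x$. The union bound is then justified by B3.

For (6), use the functions $u(Y)$, with $\phi(y,v)=\min(v^2,B^2)$ and $\eta=1/2$, and condition on $O_1,\ldots,O_n$. The resulting sum $\sum_i\mathrm E_{f_*}(u^2|O_i)$ is within a factor $B^2$ of $S(f)$. For (7), use the functions $\bar u(O)$ and the same $\phi$.

For (8), note that $\mathrm E\{L(f)-L(h)\}=n\{\mathcal K(f)-\mathcal K(h)\}$, where
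$$\mathcal K(f)=\int\{\bar f_*\log(\bar f_*/\bar f)-\bar f_*+\bar f\}\,d\bar\mu\ \asymp\ \|\bar f-\bar f_*\|^2 .$$
The expectation is therefore at least $cn\|\bar u\|^2-Cn\|h-f_*\|^2$. Apply Lemma 1 with a small $\eta$ and $\phi(o,v)=\log\bar h(o)-\log\max\{\bar h(o)+v,1/B\}$. This proves (8).

For large $A$, (8) gives $R\ge cn\|\bar u\|^2+w+z$. The upper bound in (6), together with B2, gives $S\le C\kappa R$, and then $V\le C\kappa R$ by (4). The lower bound in (6), together with (4) and (7), gives $n\|u\|^2\le C(V+R)$. Take $A$ to exceed these constants. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 2. Write $V_t,R_t,w_t,p_t$ for the values of $V,R,w,p$ at $(M_t,f_t)$, and $p^\circ=p(M^\circ)$. We compare the new iterate with two competitors.

*Step 1: a small move towards $h$.* Put $f=f_t$ and $g=f_{t+1}$, and let $0<\alpha\le1/2$. By B4 and the optimality of $(M_{t+1},g)$,
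$$Q\{(1-\alpha)g+\alpha h\,|f\}-Q(g|f)\ge-\Delta .$$
Use $-\log(1+v)\le-v+v^2$, valid for $v\ge-1/2$, with $v=\alpha(h/g-1)$. After division by $\alpha$ we obtain
$$\sum_i\{\mathrm E_f(h/g|O_i)-1\}+n\int(g-h)\,d\mu\le\frac\Delta\alpha+\alpha B^4S(g). \tag{9}$$

Now $\mathrm E_f(h/g|o)=(\bar h/\bar f)\,\mathrm E_h(f/g|o)$. The inequality $v-1\ge\log v$ and Jensen's inequality give
$$\mathrm E_f(h/g|o)-1\ \ge\ \log\frac{\bar h}{\bar g}+\mathrm E_h\Big(\log\frac{f/\bar f}{g/\bar g}\,\Big|\,o\Big).$$
The last term, summed over the sample, equals $V(g)-V(f)$. Thus (9) implies
$$V(g)+L(g)-L(h)\le V(f)+\Delta/\alpha+\alpha B^4S(g).$$

Increase $A$ so that it exceeds $B^4$ and the constant in (4). Take $\alpha=1/(2A^2\kappa)$ and put $\gamma=1/(4A\kappa)$. By (5), we have $\alpha B^4S(g)\le R_{t+1}/2$ and $R_{t+1}/2\ge2\gamma V_{t+1}$. Therefore
$$(1+2\gamma)V_{t+1}\le V_t+Aw_{t+1}+Az+2A^2\kappa\Delta. \tag{10}$$

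*Step 2: a jump to $h$.* Taking $(N,g)=(M^\circ,h)$ in (2) and using (4) gives
$$R_{t+1}+p_{t+1}\le p^\circ+AV_t+Aw_{t+1}+Az .$$
Choose the constant of the theorem to be at least $8A^3$. Then $Aw_{t+1}\le p_{t+1}/(8A^2\kappa)\le p_{t+1}/2$, and so
$$R_{t+1}+p_{t+1}/2\le p^\circ+AV_t+Az. \tag{11}$$
Since $R_{t+1}\ge0$, it follows that $Aw_{t+1}\le\gamma(V_t+z+p^\circ/A)$.

*Step 3: contraction.* Substituting the last bound into (10) yields
$$(1+2\gamma)V_{t+1}\le(1+\gamma)V_t+C\gamma(p^\circ+\kappa z+\kappa^2\Delta).$$
We have $(1+\gamma)/(1+2\gamma)\le e^{-\gamma/2}$, and $V_0\le4n\log B$ for every start. Hence
$$V_t\le C(ne^{-\gamma t/2}+p^\circ+\kappa z+\kappa^2\Delta).$$
By (5) and (11), for $t\ge1$,
$$n\|f_t-h\|^2+p_t\le C(V_t+V_{t-1}+p^\circ+z).$$
The triangle inequality now gives (3). ∎

### A.3 Proof of Theorem 2

The following local result is also used for Theorem 3.

**Lemma 3.** Let $\mathcal M'$ be a finite regular subclass containing $M_{\rm opt}$, with penalties $\lambda_n|M|$ and $\lambda_n\to\infty$. There are $\varepsilon>0$ and $K'$ such that the following holds w.p.$\to1$.

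If an E-MS sequence satisfies $M_t\in\mathcal M'$ and $\|f_t-f_*\|_1\le\varepsilon$ for all $t\ge t_0$, then $M_t=M_{\rm opt}$ for $t\ge t_0+K'\log n$. Its parameter then converges geometrically to a limit that does not depend on the sequence.

*Proof.* R2 permits differentiation under the integral sign. As in Louis (1982),
$$\nabla\log\bar f_\theta=\mathrm E_{f_\theta}(\nabla\log f_\theta|o),\qquad \nabla^2\log\bar f_\theta=\mathrm E_{f_\theta}(\nabla^2\log f_\theta|o)+\mathrm{var}_{f_\theta}(\nabla\log f_\theta|o).$$
Both are continuous in $\theta$ and bounded by a multiple of $J(o)$.

For a true model $M$, let $U_M$ be the intersection of $\Theta_M$ with a small closed ball around the true parameter $\theta_M^*$. There are constants $0<a\le b$ such that, w.p.$\to1$,
$$\nabla^2L\succeq2anI\ \text{ on }U_M,\qquad D(f_\theta,f_{\theta'})\le bn|\theta-\theta'|^2\ \text{ on }\Theta_M^2 .$$
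The first bound follows from R3 and the uniform law of large numbers. For the second, $D(f_\theta,f_{\theta'})$ and its gradient in $\theta'$ vanish at $\theta'=\theta$, and its Hessian is bounded by a multiple of $\sum_iJ(O_i)$.

By compactness and identifiability, we can choose $\varepsilon$ so that $\|f_\theta-f_*\|_1\le\varepsilon$ forces the model to be true and $\theta\in U_M$. Let $\hat\theta_M$ minimize $L$ on $U_M$. The score at $\theta^*_M$ is $O_{\rm P}(\sqrt n)$, so
$$s_n=\max_{M\in\mathcal M'\ \rm true}\{L(f_*)-L(f_{\hat\theta_M})\}=O_{\rm P}(1).$$

For $t\ge t_0$, write $M=M_t$ and $f_t=f_{\theta_t}$, and put
$$e_t=L(f_t)-L(f_{\hat\theta_M}),\qquad \Gamma_t=G_t-G(M_{\rm opt},f_*).$$
Strong convexity gives $e_t\ge an|\theta_t-\hat\theta_M|^2$ and $s_n\ge an|\theta_M^*-\hat\theta_M|^2$. Apply (2) first within $M$, at $\theta_t+(a/2b)(\hat\theta_M-\theta_t)$, and then at $(M_{\rm opt},f_*)$. This gives
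$$\Gamma_{t+1}\le\Gamma_t-\frac a{4b}e_t,\qquad \Gamma_{t+1}\le bn|\theta_t-\theta_M^*|^2\le\frac{2b}a(e_t+s_n). \tag{12}$$

Eliminating $e_t$, we obtain $(1+\beta)\Gamma_{t+1}\le\Gamma_t+s_n$, with $\beta=a^2/(8b^2)$. By (12), $\Gamma_{t_0+1}$ is at most a constant times $n$. Hence $\Gamma_t\le1+s_n/\beta$ for $t\ge t_0+K'\log n$.

On the other hand, $M_t\ne M_{\rm opt}$ implies $\Gamma_t\ge\lambda_n-s_n$. These bounds are incompatible w.p.$\to1$. Once the model is constant, the first inequality in (12) reads $e_{t+1}\le\{1-a/(4b)\}e_t$. So $\theta_t\to\hat\theta_{M_{\rm opt}}$ geometrically. ∎

To prove Theorem 2, note that the penalty condition of Theorem 1 holds for large $n$. Apply that theorem with $x=\lambda_n$. W.p.$\to1$, all sequences satisfy
$$|M_t|\le K_1,\qquad \|f_t-f_*\|^2\le K_1\lambda_n/n\qquad\text{for } t\ge C\kappa\log n,$$
with a fixed $K_1\ge|M_{\rm opt}|$. By B3 and $w(M)\le K|M|$, only finitely many models have size at most $K_1$. Lemma 3 shows that all sequences have a common limit $(M_{\rm opt},\hat f)$, and that they settle in $M_{\rm opt}$ within $O(\log n)$ steps.

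The function $G$ attains its minimum, because $L$ is bounded, is continuous on each compact model, and only finitely many penalties lie below any given level. Every minimizer is a fixed point, so it equals the common limit. ∎

### A.4 Proof of Theorem 3

For $f\in H$, put $\rho=f/f_*$ and $r=\bar f/\bar f_*$. Then
$$|\log\rho|\le W,\qquad r=\mathrm E_{f_*}(\rho|o),\qquad 1/r=\mathrm E_f(1/\rho|o),\qquad \mathrm Er(O)=1 .$$
A conditional law under a mixture is a mixture of conditional laws. Hence $\mathrm E_f(e^{c_0W}|o)\le J(o)$ for all $f\in H$.

For $0<\alpha\le1$, define $m_\alpha(f,o)=\mathrm E_f\{\log(1-\alpha+\alpha/\rho)|o\}$. If $(1-\alpha)f_t+\alpha f_*\in N$, then (2) gives
$$G_t-G_{t+1}\ge\sum_im_\alpha(f_t,O_i)+p(M_t)-p(N). \tag{13}$$

The mixing measures form a compact metric space under weak convergence. By R2 and dominated convergence, $L(f)$, $\|f-f_*\|_1$ and $m_\alpha(f,o)$ are continuous on this space, for almost all observations. Also, $|m_\alpha|$ is bounded by a multiple of $J$. In particular, $G$ attains its minimum, and $G_t-G_{t+1}\to0$ along every sequence.

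*Step 1: every sequence approaches $f_*$.* Fix $\varepsilon>0$. As $\alpha$ decreases from $1/2$ to $0$, the ratio $m_\alpha/\alpha$ is at least $-2$ and increases to $1/r-1$. If $f\ne f_*$, then (1) shows that $r(O)$ is not almost surely 1, so $\mathrm E(1/r)>1$ by Jensen's inequality. Thus $\mathrm Em_\alpha(f,O)>0$ for some $\alpha$.

By compactness, finitely many values of $\alpha$ suffice for all $f$ with $\|f-f_*\|_1\ge\varepsilon$. The uniform law of large numbers then gives $\eta>0$ such that, w.p.$\to1$, each such $f$ has $\sum_im_\alpha(f,O_i)\ge\eta n$ for one of these values.

Take $N=H$ in (13). Since $p(H)=o(n)$, every iterate with $\|f_t-f_*\|_1\ge\varepsilon$ is followed by a decrease of at least $\eta n/2$. This can happen only finitely often.

*Step 2: a uniform bound.* Let $H_n=\{f\in H:\sum_i1/r(O_i)\le n\}$. We show that
$$\sup_{f\in H_n}\sum_i\mathrm E_f(\log\rho|O_i)=o_{\rm P}(n/\log n). \tag{14}$$
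In this step, $C$ does not depend on $n$, $f$ or the truncation level $\tau\ge1$.

Let $\mathcal O_\tau=\{o:J(o)\le e^{c_0\tau}\}$. Its complement has probability at most $Ce^{-c_0\tau}$. On $\mathcal O_\tau$, Jensen's inequality gives $\mathrm E_f(W|o)\le\tau$ for all $f\in H$, and hence $|\log r|\le\tau$.

Within each original model, the functions $r1_{\mathcal O_\tau}$ and $\rho1_{\{W\le\tau\}}$ are bounded by $e^\tau$ and are $\tau e^\tau$-Lipschitz in $\theta$. By Dudley's entropy bound, the expected suprema of their sums with random signs are at most $C\tau e^\tau\sqrt n$. Passing to mixtures does not increase these suprema.

Put $\varphi(v)=(1-v)/(1+v)$, which is bounded and 2-Lipschitz on $[0,\infty)$, and put $k_f=|\rho-1|1_{\{W\le\tau\}}$. Symmetrization and contraction give
$$\mathrm E\sup_H\Big|\sum_i\varphi(r(O_i))-n\mathrm E\varphi(r)\Big|\le C(\tau e^\tau\sqrt n+ne^{-c_0\tau}), \tag{15}$$
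$$\mathrm E\sup_H\Big|\sum_i\mathrm E_{f_*}(k_f|O_i)-n\mathrm Ek_f(Y)\Big|\le C\tau e^\tau\sqrt n. \tag{16}$$
For (16), we first bound the process with summands $k_f(Y_i)$, and then use the conditional Jensen inequality.

Since $2\varphi(v)\le1/v-1$, every $f\in H_n$ has $\sum_i\varphi(r(O_i))\le0$. On the other hand, $\mathrm Er=1$, the Cauchy–Schwarz inequality and (1) give
$$\mathrm E\varphi(r)=\mathrm E\frac{(1-r)^2}{2(1+r)}\ge\frac{(\mathrm E|1-r|)^2}4\ge\frac{\pi^2}4\|f-f_*\|_1^2 .$$
Taking $\tau=(\log n)/4$ in (15), we obtain $\sup_{H_n}\|f-f_*\|_1=O_{\rm P}(n^{-\delta})$ for some $0<\delta<1/8$.

Next, for every $\tau\ge1$,
$$\mathrm E_f(\log\rho|o)\le e^{2\tau}\mathrm E_{f_*}(k_f|o)+Ce^{-c_0\tau/2}J(o). \tag{17}$$
To see this, note that the contribution of $\{W>\tau\}$ is at most $Ce^{-c_0\tau/2}J(o)$. If $o\notin\mathcal O_\tau$, the remaining contribution is at most $\tau\le\tau e^{-c_0\tau}J(o)$. If $o\in\mathcal O_\tau$, it is bounded by the first term of (17), because $\rho/r\le e^{2\tau}$ on $\{W\le\tau\}$ and $\log\rho\le|\rho-1|$.

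Sum (17) over the sample, and use (16) together with $\mathrm Ek_f(Y)\le\|f-f_*\|_1$. The left side of (14) is at most
$$O_{\rm P}\big(e^{2\tau}n^{1-\delta}+\tau e^{3\tau}\sqrt n+ne^{-c_0\tau/2}\big).$$
The choice $\tau=(\delta/4)\log n$ proves (14).

*Step 3: every sequence leaves $H$.* Suppose that $M_t=H$ infinitely often. Pass to a subsequence of these indices along which the mixing measures converge, with limit corresponding to $f\in H$.

Taking limits in (13) with $N=H$ gives $\sum_im_\alpha(f,O_i)\le0$ for every $\alpha$. Dividing by $\alpha$ and letting $\alpha\downarrow0$ shows that $f\in H_n$. Taking limits in (13) with $\alpha=1$ and $N=M_{\rm opt}$ gives
$$\sum_i\mathrm E_f(\log\rho|O_i)\ge n/\log n-\lambda_n|M_{\rm opt}| .$$
By (14), w.p.$\to1$ no member of $H_n$ satisfies this inequality.

Thus, w.p.$\to1$, every sequence eventually satisfies the hypotheses of Lemma 3, with $\mathcal M'$ the original class. All sequences therefore have a common limit in $M_{\rm opt}$. Every minimizer of $G$ is a fixed point, so it equals that limit. ∎

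### A.5 Proof of Theorem 4

(a) B1–B3 hold with fixed constants. Add a large constant to all penalties, which does not change the algorithm. Then apply Theorem 1 with $h=f_*$, $\Delta=\max_Mp(M)$ and $x=\sqrt n$.

(b) Let $\mathcal T=\{u:\int u\,d\mu=0\}$, with the inner product of $L^2(\mu)$. Choose a point $g_0$ in the convex hull of $F$ but not in $F$. Let $f_0$ be a nearest point of $F$ to $g_0$, and put $v=g_0-f_0$. Then
$$2\langle v,g-f_0\rangle\le\|g-f_0\|^2\qquad\text{for all }g\in F. \tag{18}$$
Since $g_0$ is a mixture of points of $F$ and $\langle v,g_0-f_0\rangle>0$, some $f_*\in F$ satisfies $\langle v,a\rangle>0$, where $a=f_*-f_0$. We take $f_*$ as the truth and $f_0$ as the start.

*A quadratic barrier.* Let $\Pi$ be the orthogonal projection of $\mathcal T$ onto the complement of $a$. Because $\langle v,a\rangle\ne0$, there is $C_0$ with $\|u\|\le C_0(\|\Pi u\|+|\langle v,u\rangle|)$ on $\mathcal T$. Define the positive definite operator
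$$\Lambda u=\frac{\langle v,u\rangle}{\langle v,a\rangle}\,v+8C_0^2\,\Pi u,$$
and put $q(g)=\langle g-f_*,\Lambda(g-f_*)\rangle$. Since $\Lambda a=v$, we have, for $u=g-f_0$,
$$q(g)-q(f_0)=\langle u,\Lambda u\rangle-2\langle v,u\rangle .$$

This is positive whenever $g\in F$ and $0<\|u\|\le1/C_0$. The assertion is clear if $\langle v,u\rangle\le0$. Otherwise, (18) gives $\|u\|\le C_0\|\Pi u\|+\|u\|/2$, and so $\langle u,\Lambda u\rangle\ge2\|u\|^2>2\langle v,u\rangle$.

Put $r_0=\min\{1/(2C_0),\|a\|/4\}$. Then $q-q(f_0)$ is bounded below by a positive constant on the compact, possibly empty, set
$$F_0=\{g\in F:r_0\le\|g-f_0\|\le2r_0\}.$$

*The mechanism.* Write $\langle u,\Lambda u\rangle=\sum_{j=1}^k\langle s_j,u\rangle^2$, with $s_j\in\mathcal T$. For a small $\epsilon>0$, given $Y=y$, let the surrogate equal $(j,\sigma)$, $\sigma=\pm1$, with probability $\{1+\epsilon\sigma s_j(y)\}/(2k)$. Independently, reveal $Y$ with probability $\epsilon^3$.

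On an incomplete record, $\bar g(j,\sigma)=1+\epsilon\sigma\langle s_j,g\rangle$. Hence $n^{-1}\{L(g)-L(f_*)\}$ converges uniformly on $F$ to a function $\ell$ satisfying
$$\ell(g)=\frac{\epsilon^2}{2k}q(g)+O(\epsilon^3),\qquad \ell(g)\ge\epsilon^3\,\mathrm{KL}(f_*,g). \tag{19}$$
For a sufficiently small fixed $\epsilon$, the difference $\ell-\ell(f_0)$ is bounded below by a positive constant on $F_0$. Since $G_t$ is nonincreasing and the penalties are $o(n)$, w.p.$\to1$ no sequence started at $f_0$ enters $F_0$.

It remains to rule out a jump across $F_0$. W.p.$\to1$, the fraction of complete records is at most $\epsilon$. On that event,
$$n^{-1}Q(g|f)=-\int f\log g\,d\mu+O(\epsilon)$$
uniformly on $F\times F$. The MS-step therefore gives $\mathrm{KL}(f_t,f_{t+1})\le O(\epsilon)+o(1)$. If $\epsilon$ is small enough and $n$ is large, every step has length less than $r_0$.

By induction, $\|f_t-f_0\|<r_0$ for all $t$, and so $\|f_t-f_*\|\ge3\|a\|/4$. The second part of (19) gives the assertion about $G_t$. ∎

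### A.6 Proof of Proposition 1

Let $N_j$ be the number of observed records with first coordinate $j$, and let $T_j$ be the sum of their signs. Put $b=(n-\sum_jN_j)/m$. From a current value $\theta$, the minimizer of $Q$ over $M^1$ is
$$\theta_j'=\frac{T_j+b\theta_j}{N_j+b}, \tag{20}$$
provided this lies in the parameter box, as it does w.p.$\to1$ in each case below.

We have $N_j+b=(n/m)\{1+o_{\rm P}(1)\}$. When $\theta'=O_{\rm P}(n^{-1/2})$, a Taylor expansion gives
$$Q(1|f_\theta)-Q(f_{\theta'}|f_\theta)=\frac n{2m}|\theta'|^2+o_{\rm P}(1). \tag{21}$$
The MS-step compares this gain with $\omega$. Also, $\|f_\theta-1\|^2=|\theta|^2/m$.

If the true parameter is $u\sqrt{m/n}$, with $u$ fixed, the central limit theorem gives
$$\sqrt{m/n}\,(T_1,\ldots,T_m)\ \Rightarrow\ u/\kappa+\xi/\sqrt\kappa,\qquad \xi\sim N(0,I_m).$$

(a) The value $\hat\theta_j=T_j/N_j$ is unchanged by (20), and $n|\hat\theta|^2/m\Rightarrow\kappa|\xi|^2$. If $|\xi|^2>m/2$, the limit of the gain (21) exceeds $\kappa m/4\ge\omega$, and the limit of $n\|f_{\hat\theta}-1\|^2$ exceeds $\kappa m/2$.

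(b) Choose $|u|^2=\kappa^2\omega/4$. From $\theta=0$, the gain converges in law to $|u/\kappa+\xi/\sqrt\kappa|^2/2$. The assumptions give $2m\le\kappa\omega/2$. So if $|\xi|^2<2m$, this limit is at most $(1/2+1/\sqrt2)^2\omega/2<\omega$.

(c) Here (20) reads $\theta'=T_1/n+(1-N_1/n)\theta$, where $T_1/n\to0$ and $N_1/n\to1/\kappa$ in probability. ∎
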